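\documentclass[a4paper,envcountsame]{llncs}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\halt}{\emptyset'}

\title{On Optimism and Limit-Computable\\ Weak Asymptotic Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
Leike and Hutter proved that a limit-computable agent can be weakly
asymptotically optimal in all computable stochastic environments.
We give a short, self-contained proof that needs neither knowledge-seeking
nor exploration phases.
Our agent maximizes a single optimistic score, and its loss is controlled by
the squared increments of the posterior.
\end{abstract}


\section{Introduction}
\label{sec:introduction}

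A general reinforcement learner faces an unknown environment that may depend
on the whole past.
It is called \emph{weakly asymptotically optimal} if, almost surely, the gap
between its value and the optimal value tends to zero on average over
time~\cite{LH:2011opt}.
No computable deterministic policy achieves this in all computable
environments~\cite[Thm.\ 8]{LH:2011opt}.

The work of Leike and Hutter~\cite[Sec.\ 5]{LH:2015} (see also~\cite{LH:2018})
culminates in the theorem that a \emph{limit-computable} deterministic policy
does achieve it, even in stochastic environments.
They assume that the effective horizon satisfies
$H_t(\varepsilon_t)/(t\varepsilon_t) \to 0$ for some computable, positive,
nonincreasing sequence $\varepsilon_t \to 0$.
This is the theorem we reprove.

Their proof approximates Lattimore's agent
BayesExp~\cite[Ch.\ 5]{Lattimore:2013}, which switches between maximizing
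reward and maximizing information gain.
One has to place both policies in the arithmetical hierarchy, show that
exploiting is nearly optimal when little information can be gained, show that
exploration phases are rare, and combine these facts.
For the last three steps they refer to Lattimore's thesis.
We know of no other proof of the theorem.
Later agents come with different guarantees.
Thompson sampling is randomized and optimal in mean~\cite{LLOH:2016}.
Inq is strongly asymptotically optimal, but it is randomized and assumes a
bounded horizon~\cite{CCH:2019}.
AIQI is asymptotically $\varepsilon$-optimal~\cite{KL:2026}.

Our agent follows the same rule in every time step $t$.
Up to rounding, it takes the action $a$ from a pair $(\nu,a)$ that maximizes
\begin{equation}\label{eq:score}
Q^*_\nu(h,a) - \frac{\delta_t}{w(\nu \mid h)}.
\end{equation}
Here $Q^*_\nu$ is the optimal action value in environment $\nu$,
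$w(\nu \mid h)$ is the posterior weight of $\nu$ after history $h$, and
$\delta_t \to 0$ slowly.
The reason for this penalty is that $\nu$ never expects $1/w(\nu \mid h)$ to
grow.
Hence the maximal score satisfies a Bellman inequality in the maximizing
environment, although that environment may change in every step.
It follows that the agent collects about as much reward as the score predicts,
unless the posterior moves.
The posterior is a bounded martingale, so it cannot move much.
Table~\ref{tab:comparison} compares the two proofs.

\begin{table}[t]
\begin{center}
\renewcommand{\arraystretch}{1.2}
\setlength{\tabcolsep}{4pt}
\begin{tabular}{lll}
             & Leike and Hutter~\cite{LH:2015} & This paper \\
\hline
Objectives   & reward and information gain & the score \eqref{eq:score} \\
Control      & exploration and exploitation phases & one rule for all steps \\
Optimality   & three parts, following \cite[Thm.\ 5.6]{Lattimore:2013}
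             & average of one inequality \\
Horizon      & $H_t(\varepsilon_t) = o(t\varepsilon_t)$,
               $\varepsilon_t$ computable
             & $H_t(\varepsilon) = o(t)$ for each $\varepsilon$ \\
Environments & computable & lower semicomputable
\end{tabular}
\end{center}
\caption{Two routes to a limit-computable weakly asymptotically optimal agent.}
\label{tab:comparison}
\end{table}

Optimism is an old idea.
Kumar and Becker~\cite{KB:1982} control Markov chains by trading off a model's
optimal value against its log-likelihood, and \eqref{eq:score} is a rule of
this kind with a different penalty.
In general environments the closest work is by Sunehag and Hutter, whose
optimistic agents discard environments of low likelihood.
They treat finite and compact classes~\cite{SH:2012}, as well as classes that
are enlarged over time~\cite{SH:2015}.
Posterior-weighted value differences also occur in Leike's exploration
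potential~\cite{Leike:2016}, and bounding a loss by the square root of what is
learned is familiar from Russo and Van Roy~\cite{RVR:2016}.
Our contribution is the penalty $\delta_t/w$ and the short analysis it allows.

In Section~\ref{sec:complexity} we define optimistic policies and find one that
is limit computable.
In Section~\ref{sec:optimality} we bound their loss (Lemma~\ref{lem:gap}) and
deduce the theorem (Theorem~\ref{thm:main}).
Apart from elementary probability and computability theory, no outside result
is used.
The symbols are collected on page~\pageref{app:notation}.


\section{Preliminaries}
\label{sec:preliminaries}

\subsection{Limit Computability}

By the limit lemma~\cite{Shoenfield:1959}, a function on finite strings with
values in a finite set is limit computable ($\Delta^0_2$) iff it is computable
with the halting oracle $\halt$.
We call a real-valued function \emph{$\halt$-computable} iff a machine with
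this oracle can approximate it to any requested precision.
Such a machine can confirm every true strict inequality between
$\halt$-computable values.
A function $f$ is \emph{lower semicomputable} iff the set of pairs $(x,q)$ with
$q$ rational and $f(x) > q$ is recursively enumerable.
The oracle decides this set, so $f$ is $\halt$-computable, uniformly in the
enumerating program.

\subsection{Reinforcement Learning}

The setting is that of~\cite{LH:2015}.
The sets $\A$ of actions and $\E$ of percepts are finite, and each percept $e$
carries a computable reward $r(e) \in [0,1]$.
We write $h_t = a_1e_1 \ldots a_{t-1}e_{t-1}$ for the \emph{history} before
step $t \geq 1$, $\epsilon$ for the empty history, and $r_t := r(e_t)$.
A \emph{policy} maps histories to actions, so all policies are deterministic.

An \emph{environment} is a function $\nu$ from histories to $[0,1]$ with
$\nu(h) \geq \sum_e \nu(hae)$ for all $h$ and $a$.
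The number $\nu(h)$ is the probability of the percepts in $h$ given its
actions, and missing probability means that the interaction ends.
We call $\nu$ \emph{proper} iff $\nu(\epsilon) = 1$ and equality always holds.
Let $\M$ be the class of lower semicomputable environments.
It contains all computable stochastic environments.

Fix a computable summable discount sequence $\gamma_t \geq 0$.
Its tails $\Gamma_t := \sum_{k \geq t} \gamma_k$ are lower semicomputable, and
its \emph{effective horizon} $H_t(\varepsilon)$ is the least $k$ with
$\Gamma_{t+k} \leq \varepsilon\Gamma_t$.
The \emph{value} of a policy $\pi$ is
\begin{equation}\label{eq:value}
V^\pi_\nu(h_t) := \frac{1}{\Gamma_t\,\nu(h_t)}
  \sum_{m \geq t}\ \sum_{e_t,\ldots,e_m} \gamma_m r_m\,
  \nu(h_t a_t e_t \ldots a_m e_m) \in [0,1],
\end{equation}
where $\pi$ chooses $a_t,\ldots,a_m$; it is $0$ if the denominator vanishes.
Let $Q^*_\nu(h,a)$ be the supremum of $V^\pi_\nu(h)$ over all $\pi$ with
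$\pi(h) = a$, and let $V^*_\nu(h) := \max_a Q^*_\nu(h,a)$.
A policy can be optimized separately after each percept.
For proper $\nu$ with $\nu(h_t) > 0$ this gives the Bellman equation
\begin{equation}\label{eq:bellman}
\Gamma_t Q^*_\nu(h_t,a) = \sum_e \frac{\nu(h_t a e)}{\nu(h_t)}
  \big( \gamma_t r(e) + \Gamma_{t+1} V^*_\nu(h_t a e) \big).
\end{equation}

\begin{definition}[{Weak Asymptotic Optimality~\cite{LH:2011opt,LH:2015}}]
\label{def:wao}
We call $\pi$ \emph{weakly asymptotically optimal} in a class of environments
iff, when $\pi$ interacts with any $\mu$ from the class, the infinite histories
that violate
\[
\lim_{T \to \infty} \frac{1}{T} \sum_{t=1}^T
  \big( V^*_\mu(h_t) - V^\pi_\mu(h_t) \big) = 0
\]
have probability zero.
\end{definition}

If $\Gamma_t = 0$ for some $t$, then all later values are $0$ and a constant
policy qualifies.
We therefore assume $\Gamma_t > 0$ for all $t$.

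\subsection{The Posterior}

We add a percept $\bot$ with reward $0$ that stands for the end of the
interaction.
This lets us work with proper environments only.

\begin{lemma}[Listing the Environments]
\label{lem:list}
There are proper environments $\nu_1,\nu_2,\ldots$ with percepts
$\E \cup \{\bot\}$ such that $\nu_1$ is positive, $(i,h) \mapsto \nu_i(h)$ is
$\halt$-computable, and weak asymptotic optimality in $\{\nu_1,\nu_2,\ldots\}$
implies weak asymptotic optimality in $\M$.
\end{lemma}
\begin{proof}
Let $\nu_1$ emit uniformly random percepts.
Number all programs by $i \geq 2$, and let $f_i(h)$ be the supremum of $0$ and
all rationals $q \leq 1$ such that program $i$ halts on $(h,q)$.
This lists all lower semicomputable functions into $[0,1]$.
Extend $f_i$ by $0$ to histories that contain $\bot$.
Order $\E$, set $\nu_i(\epsilon) := 1$ and
\[
\nu_i(hae) := \min\Big\{ f_i(hae),\ \nu_i(h) - \sum_{e' < e} \nu_i(hae') \Big\}
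\quad\text{for } e \in \E,
\]
and give the rest of $\nu_i(h)$ to $\nu_i(ha\bot)$.
These environments are proper and uniformly $\halt$-computable.
If $f_i = \mu \in \M$, then by induction the minimum always equals its first
entry.
So $\nu_i$ agrees with $\mu$ on nonempty histories without $\bot$, and pays no
reward from the first $\bot$ on.
Thus the values agree on these histories too.
\qed
\end{proof}

From now on the subscript $i$ abbreviates $\nu_i$.
Define the mixture $\xi := \sum_i 2^{-i}\nu_i > 0$ and the \emph{posterior}
$w^i(h) := 2^{-i}\nu_i(h)/\xi(h)$.
Both are $\halt$-computable.

We recall three standard facts.
Fix a policy, and let $\PP^i$ and $\PP = \sum_i 2^{-i}\PP^i$ be the
distributions of the interaction in $\nu_i$ and in $\xi$.
Write $\EE^i_t$ and $\EE_t$ for their expectations given $h_t$, and let
$w^i_t := w^i(h_t)$.
First, if $n \geq t$ and $Y$ is a function of $h_n$, then inserting the
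definition of $w^i$ gives
\begin{equation}\label{eq:bayes}
\EE_t[w^i_n Y] = w^i_t\, \EE^i_t[Y],
\end{equation}
where both sides are $0$ if $w^i_t = 0$.
Second, the case $Y = 1$ shows that the vector $w_t := (w^i_t)_i$ is a
martingale under $\PP$.
Its increments are orthogonal, so in the Euclidean norm
\begin{equation}\label{eq:variation}
\sum_{k=t}^{n-1} \EE_t \|w_{k+1} - w_k\|^2
= \EE_t \|w_n - w_t\|^2
= \EE_t \|w_n\|^2 - \|w_t\|^2 \leq 1.
\end{equation}
Third,
\begin{equation}\label{eq:inf}
\inf\nolimits_t w^i_t > 0 \quad \PP^i\text{-almost surely}.
\end{equation}
Indeed, the histories $h$ at which $w^i$ first falls below $\eta$ are disjoint
events with $\nu_i(h) < 2^i\eta\,\xi(h)$, so their total $\PP^i$-probability
is at most $2^i\eta$.


\section{The Complexity of Optimism}
\label{sec:complexity}

Fix a $\halt$-computable sequence $\delta_1 > \delta_2 > \ldots > 0$.

\begin{definition}[Optimistic Policy]
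\label{def:optimistic}
A policy $\pi$ is \emph{optimistic} iff every history $h = h_t$ has a
\emph{target} $u(h) \in [0,1]$ such that
\begin{align}
w^i(h) \big( V^*_i(h) - u(h) \big) &\leq \delta_t
  &&\text{for all $i$, and} \label{eq:all} \\
w^i(h) \big( Q^*_i(h,\pi(h)) - u(h) \big) &\geq \delta_{t+1}
  &&\text{for some $i$, unless $u(h) = 0$.} \label{eq:some}
\end{align}
\end{definition}

One should think of $u(h)$ as the positive part of the maximal score
\eqref{eq:score}.
The difference between $\delta_t$ and $\delta_{t+1}$ leaves room for rounding,
so we never have to detect a tie.

\begin{lemma}[Optimism is Limit Computable]
\label{lem:computable}
There is a limit-computable optimistic policy.
\end{lemma}
\begin{proof}
Given $h = h_t$, define for $u \in [0,1]$
\[
g_{i,a}(u) := w^i(h) \big( Q^*_i(h,a) - u \big)
\qquad\text{and}\qquad
g(u) := \sup\nolimits_{i,a} g_{i,a}(u).
\]
In the product $w^i(h) Q^*_i(h,a)$ the denominator $\nu_i(h)$ of
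\eqref{eq:value} cancels.
Dropping the terms with $m \geq n$ leaves a maximum of finitely many finite
sums.
The error is at most $\Gamma_n/\Gamma_t$, and with the oracle we can find an
$n$ that makes it as small as we like.
So $g_{i,a}(u)$ is $\halt$-computable from $h$, $i$, $a$, and rational $u$.
The same holds for $g(u)$, because $|g_{i,a}(u)| \leq 2^{-i}/\xi(h)$.

The function $g$ is $1$-Lipschitz and $g(1) \leq 0$.
Hence $g(0) < \delta_t$, or else $\delta_{t+1} < g(u) < \delta_t$ for some
rational $u$.
In both cases there is a triple $(u,i,a)$ with rational $u \in [0,1]$ such that
\[
g(u) < \delta_t
\qquad\text{and}\qquad
\big( u = 0 \ \text{ or } \ g_{i,a}(u) > \delta_{t+1} \big).
\]
The inequalities are strict, so an oracle machine can test all triples in
parallel until it confirms one.
Set $\pi(h) := a$ and $u(h) := u$.
\qed
\end{proof}


\section{Optimism is Weakly Asymptotically Optimal}
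\label{sec:optimality}

Fix an optimistic policy $\pi$ and let $u_k := u(h_k)$.
We measure the movement of the posterior in step $k$ by
\[
Z_k := \|w_{k+1} - w_k\| \,/\, \delta_{k+1}.
\]

\begin{lemma}[Value Gap]
\label{lem:gap}
Let $t \leq n$ and $\delta_t \leq 1$, and put
$S := \sum_{k=t}^{n-1} \EE_t[Z_k^2]$.
Then for every $j$ with $w^j_t > 0$,
\[
V^*_j(h_t) - V^\pi_j(h_t)
\leq \frac{\Gamma_n}{\Gamma_t} + \frac{\delta_t + 3\sqrt{S}}{w^j_t}.
\]
\end{lemma}
\begin{proof}
For $k \geq t$ we add the current target to the reward collected so far:
\[
X_k := \frac{1}{\Gamma_t}
  \Big( \sum_{m=t}^{k-1} \gamma_m r_m + \Gamma_k u_k \Big) \in [0,1],
\qquad
D_k := X_{k+1} - X_k.
\]
Then $X_t = u_t$ and
$\Gamma_t D_k = \gamma_k r_k + \Gamma_{k+1} u_{k+1} - \Gamma_k u_k$.

\smallskip\noindent
\emph{(i) One step.}
We claim that
\begin{equation}\label{eq:drift}
\EE_k[D_k] \geq -\EE_k\big[ Z_k |D_k| \big].
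\end{equation}
If $u_k = 0$, this holds because $D_k \geq 0$.
Otherwise take $i$ from \eqref{eq:some} at $h_k$, and note that
$w^i_k \geq \delta_{k+1}$.
We apply \eqref{eq:all} at $h_{k+1}$, then \eqref{eq:bayes} and
\eqref{eq:bellman}, and finally \eqref{eq:some} with
$\Gamma_{k+1} \leq \Gamma_k$:
\begin{align*}
&\EE_k\big[ w^i_{k+1} (\gamma_k r_k + \Gamma_{k+1} u_{k+1}) \big] \\
&\qquad\geq \EE_k\big[ w^i_{k+1}
    (\gamma_k r_k + \Gamma_{k+1} V^*_i(h_{k+1})) \big]
    - \Gamma_{k+1}\delta_{k+1} \\
&\qquad= \Gamma_k w^i_k Q^*_i(h_k,a_k) - \Gamma_{k+1}\delta_{k+1}
 \ \geq\ \Gamma_k w^i_k u_k.
\end{align*}
Since $w^i_k = \EE_k[w^i_{k+1}]$, this says that
$\EE_k[w^i_{k+1} D_k] \geq 0$.
Therefore
\[
w^i_k\, \EE_k[D_k]
\geq -\EE_k\big[ (w^i_{k+1} - w^i_k) D_k \big]
\geq -\delta_{k+1} \EE_k\big[ Z_k |D_k| \big],
\]
and dividing by $w^i_k \geq \delta_{k+1}$ gives \eqref{eq:drift}.

\smallskip\noindent
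\emph{(ii) Many steps.}
Let $c \geq 1$, so that $0 \leq c + X_k \leq 2c$.
By \eqref{eq:drift} and completing the square,
\begin{align*}
\EE_k\big[ (c + X_{k+1})^2 - (c + X_k)^2 \big]
&= \EE_k[D_k^2] + 2(c + X_k)\, \EE_k[D_k] \\
&\geq \EE_k\big[ D_k^2 - 4c Z_k |D_k| \big]
 \ \geq\ -4c^2\, \EE_k[Z_k^2].
\end{align*}
We take $\EE_t$ and sum over $t \leq k < n$:
\[
-4c^2 S
\leq \EE_t\big[ (c + X_n)^2 - (c + X_t)^2 \big]
\leq 2c \big( \EE_t[X_n] - u_t \big) + 1.
\]
Thus $u_t - \EE_t[X_n] \leq 1/(2c) + 2cS$.
For $S \leq 1/4$ we choose $c = 1/(2\sqrt{S})$, or let $c \to \infty$ if
$S = 0$, and obtain
\begin{equation}\label{eq:target}
u_t - \EE_t[X_n] \leq 2\sqrt{S}.
\end{equation}
For $S > 1/4$ this holds because the left side is at most $1$.

\smallskip\noindent
\emph{(iii) The true environment.}
By \eqref{eq:bayes}, the Cauchy--Schwarz inequality, \eqref{eq:variation}, and
$\delta_t \leq 1$,
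\[
w^j_t \big( \EE_t[X_n] - \EE^j_t[X_n] \big)
= \EE_t\big[ (w^j_t - w^j_n) X_n \big]
\leq \sqrt{\EE_t \|w_n - w_t\|^2}
\leq \sqrt{S}.
\]
Together with \eqref{eq:all}, \eqref{eq:target}, and $w^j_t \leq 1$, this gives
\[
V^*_j(h_t)
\leq u_t + \frac{\delta_t}{w^j_t}
\leq \EE^j_t[X_n] + \frac{\delta_t + 3\sqrt{S}}{w^j_t}.
\]
Finally, $\EE^j_t[X_n] \leq V^\pi_j(h_t) + \Gamma_n/\Gamma_t$ by the definition
of $X_n$.
\qed
\end{proof}

Part (i) is a stochastic counterpart of the time consistency of optimism in
deterministic environments~\cite[Lem.\ 2]{SH:2012}.
Squaring in part (ii) avoids a factor that grows with $n - t$, much like the
variance arguments for Markov decision processes~\cite{LH:2012pac}.

It remains to average over $t$.
The following statement contains the theorem of Leike and Hutter, since their
hypothesis implies ours and their environments belong to $\M$.

\begin{theorem}[Weak Asymptotic Optimality in $\Delta^0_2$]
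\label{thm:main}
Let $\varepsilon_1 \geq \varepsilon_2 \geq \ldots > 0$ be a $\halt$-computable
sequence with limit $0$, and suppose that
$H_t(\varepsilon_t) \leq t\varepsilon_t$ for all large $t$.
Then some limit-computable policy is weakly asymptotically optimal in $\M$.
\end{theorem}
\begin{proof}
Put $\delta_t := \sqrt{\varepsilon_{\lceil t/2 \rceil}} + 1/t$.
This sequence is $\halt$-computable, decreases strictly to $0$, and satisfies
$\varepsilon_t \leq \delta_{2t}^2$.
Let $\pi$ be the policy from Lemma~\ref{lem:computable}.
Choose $t_0$ such that $\delta_t \leq 1$ and
$H_t(\varepsilon_t) \leq t\varepsilon_t \leq t$ for all $t \geq t_0$.
Below, $t$ ranges over these time steps.
Set $n_t := t + H_t(\varepsilon_t)$ and
$S_t := \sum_{k=t}^{n_t - 1} \EE_t[Z_k^2]$.
By Lemma~\ref{lem:gap}, whenever $w^j_t > 0$,
\begin{equation}\label{eq:gap}
0 \leq V^*_j(h_t) - V^\pi_j(h_t)
\leq \varepsilon_t + \frac{\delta_t + 3\sqrt{S_t}}{w^j_t}.
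\end{equation}

Fix $k$ and consider the time steps $t$ with $t \leq k < n_t$.
If there are any, let $s$ be the first.
Then all of them lie in $[s,n_s)$, and $k + 1 \leq n_s \leq 2s$.
Hence
\[
\sum_{t:\ t \leq k < n_t} \frac{1}{t}
\leq \frac{H_s(\varepsilon_s)}{s}
\leq \varepsilon_s
\leq \delta_{2s}^2
\leq \delta_{k+1}^2.
\]
We exchange the order of summation and use \eqref{eq:variation}:
\[
\EE \sum_t \frac{S_t}{t}
= \sum_k \EE[Z_k^2] \sum_{t:\ t \leq k < n_t} \frac{1}{t}
\leq \sum_k \EE \|w_{k+1} - w_k\|^2
\leq 1.
\]
So $\sum_t S_t/t$ is finite $\PP$-almost surely.
Because $\PP \geq 2^{-j}\PP^j$, it is also finite $\PP^j$-almost surely for
every $j$.
Whenever it is finite, $\frac{1}{T}\sum_{t \leq T} S_t \to 0$ by dominated
convergence, since $S_t/T \leq S_t/t$ for $t \leq T$.
The Cauchy--Schwarz inequality then gives
$\frac{1}{T}\sum_{t \leq T} \sqrt{S_t} \to 0$.
By \eqref{eq:inf}, the averages of the right side of \eqref{eq:gap} therefore
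tend to $0$ $\PP^j$-almost surely.
Thus $\pi$ is weakly asymptotically optimal in $\{\nu_1,\nu_2,\ldots\}$, and by
Lemma~\ref{lem:list} also in $\M$.
\qed
\end{proof}

The sequence $(\varepsilon_t)$ need not be supplied, because the oracle can
find one.

\begin{corollary}[Sublinear Horizons Suffice]
\label{cor:sublinear}
If $H_t(\varepsilon)/t \to 0$ for every fixed $\varepsilon > 0$, then some
limit-computable policy is weakly asymptotically optimal in $\M$.
\end{corollary}
\begin{proof}
Call an integer $\ell \geq 1$ \emph{good at $T$} iff
$H_t(1/\ell) \leq t/\ell$ for all $t \geq T$.
This fails iff $(\ell - 1)\Gamma_n > \sum_{k=t}^{n-1} \gamma_k$ for some
$t \geq T$ and $n = t + \lfloor t/\ell \rfloor$.
Failure is recursively enumerable, so the oracle decides goodness.
The number $1$ is always good, and each $\ell$ is good from some $T$ on.
Let $1/\varepsilon_T$ be the largest $\ell \leq T$ that is good at $T$.
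Since good numbers stay good, this sequence satisfies the hypotheses of
Theorem~\ref{thm:main}.
\qed
\end{proof}


\section{Summary}
\label{sec:summary}

An agent can be weakly asymptotically optimal without a separate mechanism for
exploration.
It is enough to be optimistic and to charge each environment in inverse
proportion to its posterior weight.
A halting oracle finds such an action by a direct search
(Lemma~\ref{lem:computable}).
Up to vanishing terms, the agent loses value only when the posterior is
expected to move within the effective horizon (Lemma~\ref{lem:gap}), and the
expected squared movements add up to at most $1$.

This proves the theorem of Leike and Hutter (Theorem~\ref{thm:main}).
The same argument covers lower semicomputable environments and every computable
discount sequence with a sublinear effective horizon
(Corollary~\ref{cor:sublinear}).
For deterministic policies, limit computability cannot in general be improved
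to computability~\cite[Thm.\ 8]{LH:2011opt}, and sublinearity cannot be
dropped~\cite[Thm.\ 5.5]{Lattimore:2013}.


\begin{thebibliography}{99}

\bibitem{CCH:2019}
M.~K. Cohen, E.~Catt, and M.~Hutter.
A strongly asymptotically optimal agent in general environments.
In \emph{International Joint Conference on Artificial Intelligence}, 2019.
arXiv:1903.01021.

\bibitem{KL:2026}
Y.~Kim and J.~Lee.
A model-free universal AI.
arXiv:2602.23242, 2026.

\bibitem{KB:1982}
P.~R. Kumar and A.~Becker.
A new family of optimal adaptive controllers for Markov chains.
\emph{IEEE Transactions on Automatic Control}, 27(1):137--146, 1982.

\bibitem{Lattimore:2013}
T.~Lattimore.
\emph{Theory of General Reinforcement Learning}.
PhD thesis, Australian National University, 2013.

\bibitem{LH:2011opt}
T.~Lattimore and M.~Hutter.
Asymptotically optimal agents.
In \emph{Algorithmic Learning Theory}, pages 368--382, 2011.
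arXiv:1107.5537.

\bibitem{LH:2012pac}
T.~Lattimore and M.~Hutter.
PAC bounds for discounted MDPs.
In \emph{Algorithmic Learning Theory}, 2012.

\bibitem{Leike:2016}
J.~Leike.
Exploration potential.
arXiv:1609.04994, 2016.

\bibitem{LH:2015}
J.~Leike and M.~Hutter.
On the computability of Solomonoff induction and knowledge-seeking.
In \emph{Algorithmic Learning Theory}, 2015.

\bibitem{LH:2018}
J.~Leike and M.~Hutter.
On the computability of Solomonoff induction and AIXI.
\emph{Theoretical Computer Science}, 716:28--49, 2018.

\bibitem{LLOH:2016}
J.~Leike, T.~Lattimore, L.~Orseau, and M.~Hutter.
Thompson sampling is asymptotically optimal in general environments.
In \emph{Uncertainty in Artificial Intelligence}, 2016.
arXiv:1602.07905.

\bibitem{RVR:2016}
D.~Russo and B.~Van Roy.
An information-theoretic analysis of Thompson sampling.
\emph{Journal of Machine Learning Research}, 17, 2016.

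\bibitem{Shoenfield:1959}
J.~R. Shoenfield.
On degrees of unsolvability.
\emph{Annals of Mathematics}, 69:644--653, 1959.

\bibitem{SH:2012}
P.~Sunehag and M.~Hutter.
Optimistic agents are asymptotically optimal.
In \emph{Australasian Joint Conference on Artificial Intelligence}, 2012.
arXiv:1210.0077.

\bibitem{SH:2015}
P.~Sunehag and M.~Hutter.
Rationality, optimism and guarantees in general reinforcement learning.
\emph{Journal of Machine Learning Research}, 16:1345--1390, 2015.

\end{thebibliography}


\appendix
\section*{List of Notation}
\label{app:notation}

\noindent
\begin{tabular}{lp{0.78\textwidth}}
$\halt$ & the halting oracle \\
$\A$, $\E$ & the actions and the percepts \\
$\bot$ & the extra percept that marks the end of the interaction \\
$h_t$ & the history before step $t$ \\
$\gamma_t$, $\Gamma_t$ & the discount in step $t$ and its tail sum \\
$H_t(\varepsilon)$ & the least $k$ with
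  $\Gamma_{t+k} \leq \varepsilon\Gamma_t$ \\
$\M$ & the lower semicomputable environments \\
$\nu_i$, $\xi$ & the environments from Lemma~\ref{lem:list} and their mixture \\
$V^\pi_i$, $V^*_i$, $Q^*_i$ & value of $\pi$, optimal value, and optimal action
  value in $\nu_i$ \\
$\EE$, $\EE_t$, $\EE^i_t$ & expectation in $\xi$, in $\xi$ given $h_t$, and in
  $\nu_i$ given $h_t$ \\
$w^i_t$, $w_t$ & the posterior weight of $\nu_i$ given $h_t$, and the vector of
  all weights \\
$\delta_t$ & the size of the penalty in step $t$ \\
$u_t$ & the target at $h_t$ (Definition~\ref{def:optimistic}) \\
$Z_k$ & the movement of the posterior in step $k$, divided by $\delta_{k+1}$ \\
$S_t$ & the sum of $\EE_t[Z_k^2]$ over the effective horizon
\end{tabular}


\section*{Open Questions}

We have not settled the following.
\begin{enumerate}
\item Does Theorem~\ref{thm:main} have an equally short proof with a
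  logarithmic penalty, as in~\cite{KB:1982}?
\item For bounded horizons, does a suitable random choice of $\delta_t$ make
  the agent strongly asymptotically optimal in the sense of~\cite{CCH:2019}?
\end{enumerate}

\end{document}
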